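# An Axiomatic Hierarchical Clustering of All Finite Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thomann, Steinwart and Schmid derive a hierarchical clustering of measures from axioms of additivity and continuity. It is defined on a restricted class of distributions, and it is continuous only along monotone sequences adapted to their limit. We show that both restrictions can be removed by relaxing their flatness assumption to an inequality. For suitable base measures, which exist on $\mathbb R^d$ and on every compact metric space, every finite measure has a unique layer decomposition. This gives the only additive clustering of all finite measures that is continuous under weak convergence. Our conditions on the base measures are also necessary if the clustering is to respect mass. On a sample the clustering is computed by a finite peeling procedure, which is consistent for every distribution and tolerates corrupted data. Hartigan's cluster tree appears as a small-scale limit.

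## 1 Introduction

A statistical theory of clustering has to define the clusters of a distribution and show that samples reveal them (von Luxburg and Ben-David, 2005). The usual definition takes the connected components of density level sets (Hartigan, 1975). Thomann, Steinwart and Schmid (2015) proposed to derive a definition from axioms instead. The user names *base measures* $Q_A$, each agreed to have the single cluster $A$. Additivity axioms then determine the clustering of finite nested sums of base measures, and a continuity axiom extends it to limits. Their aim was a ground truth that supports a notion of consistency, and they asked which distributions receive a clustering.

Their answer is partial in three respects. The distribution has to be an increasing limit of such sums and satisfy a subadditivity condition. The approximating sequence has to be adapted to its limit, since otherwise the continuity axiom is contradictory. Finally, empirical measures do not form such a sequence, so no estimator results.

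We remove all three limitations. The obstacle is the assumption that base measures are *flat*, meaning that the restriction of $Q_{A'}$ to a smaller base set $A$ is a multiple of $Q_A$. Our results are as follows.

- A flat base that covers finite samples admits no continuous clustering (Proposition 4).
- For a class of non-flat bases, called admissible, every finite measure has exactly one decomposition into layers of base measures (Theorem 6). No density, dimension or regularity is assumed.
- Additivity and continuity under weak convergence then determine a unique clustering of all finite measures. Under one further axiom, admissibility is also necessary (Theorem 7).
- The same map, applied to the empirical measure, is a universally consistent and robust estimator (Corollary 10).
- At small scales, a natural Euclidean base recovers density clustering and the ordering of points by local dimension (Theorem 15).

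### 1.1 Related Work

Most axiomatic work treats finite dissimilarity data, as in Kleinberg (2002), Carlsson and Mémoli (2010) and Kuroda et al. (2026). For distributions, the closest work besides Thomann et al. (2015) is Arias-Castro and Coda (2025). They state axioms for piecewise constant densities and pass to continuous densities by uniform approximation.

Chaudhuri and Dasgupta (2010) and Eldridge et al. (2015) study the estimation of Hartigan's tree. Clusterings of singular measures are defined by Rinaldo and Wasserman (2010) through smoothing and by Chen (2019) through Hausdorff densities. Rolle and Scoccola (2024) prove stability of a multiparameter clustering of metric probability spaces. These clusterings are posited rather than derived. To our knowledge, no earlier axioms determine a consistently estimable hierarchy for every distribution.

Several of our ingredients come from other fields. The Euclidean base measures are the boundary measures of Chazal, Cohen-Steiner and Mérigot (2007), who proved their stability. On finite sets, flatness is the choice axiom of Luce (1959), and Proposition 4 rests on Debreu's (1960) objection about duplicated alternatives. Weights that resist duplication are studied by Procaccia et al. (2025) and Berriaud and Wattenhofer (2025). Our substitute for flatness parallels the substitutes condition and the law of aggregate demand of Hatfield and Milgrom (2005).

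Our peeling procedure is a form of the eating algorithm of Bogomolnaia and Moulin (2001). The link between monotonicity, mass and $L^1$-contraction goes back to Crandall and Tartar (1980). Buyarov and Rakhmanov (1999) give a non-flat layer formula for equilibrium measures on the line.

### 1.2 Spirit of the Construction

Density clustering rests on the formula $f\,d\mu=\int_0^\infty \mu|_{\{f\ge t\}}\,dt$, which writes a distribution as a stack of uniform layers. Uniform layers are unstable. In the plane every distribution is a weak limit of uniform distributions on connected sets, because a thin bridge costs almost no mass.

We keep the formula and change the layers. Fix $r>0$, and for compact $K\subset\mathbb R^d$ put
$$Q_K(B):=\operatorname{vol}\{z: \operatorname{dist}(z,K)<r\text{ and the point of $K$ nearest to $z$ lies in }B\}.\tag{1}$$
This makes sense for solids, curves, fractals and finite sets alike, and a bridge now has substantial mass however thin it is. We will show that every finite measure $P$ can be written as
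$$P=\int_0^\infty Q_{\{h\ge t\}}\,dt$$
for exactly one function $h\geq 0$ with compact level sets. This function takes the place of the density. Unlike a density, it always exists, and it depends continuously on $P$ in the weak topology.

Apart from flatness, we depart from Thomann et al. (2015) in three ways.

First, clusters are separated by a distance $\tau>0$, which is one of their options. Under plain disjointness, every cluster of a sample would be a singleton.

Second, forests may be infinite, and we do not collapse their chains. Finiteness cannot be kept on all measures, since additivity gives $\sum_k2^{-k}\delta_{k\tau}$ infinitely many clusters.

Third, clusters carry levels. Theorem 9 recovers the forest from a condition that does not mention levels.

## 2 Additive Clustering

Let $(\Omega,\operatorname{dist})$ be a metric space whose closed bounded sets are compact. We write $B(x,\delta)$ for open balls and $K^\varepsilon$ for closed neighbourhoods, with $\emptyset^\varepsilon=\emptyset$. The space $\mathcal K$ of compact sets carries the Hausdorff metric $d_H$, with $\emptyset$ as an isolated point. The space $\mathcal M$ of finite Borel measures, including $0$, carries the weak topology. The total variation norm is $\|\cdot\|$, and $P(\varphi):=\int\varphi\,dP$.

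### 2.1 Base Sets and Base Measures

Fix $\tau>0$, and write $B\perp B'$ if $\operatorname{dist}(B,B')\ge\tau$. A set is *$\tau$-connected* if any two of its points are joined within it by a finite chain with steps shorter than $\tau$. The class $\mathcal A$ of **base sets** consists of all non-empty compact $\tau$-connected sets. Every compact set is the union of finitely many pairwise $\perp$-separated base sets, its **components**.

Given measures $(Q_A)_{A\in\mathcal A}$, we define $Q_K$ for $K\in\mathcal K$ as the sum of $Q_A$ over the components $A$ of $K$. In particular $Q_\emptyset=0$.

**Definition 1.** A family $(Q_A)_{A\in\mathcal A}\subset\mathcal M$ is a **base** if $\operatorname{supp}Q_A=A$, the map $K\mapsto Q_K$ is Borel, and
$$v(\delta):=\inf\{Q_A(B(x,\delta)): x\in A\in\mathcal A\}>0\qquad\text{for all }\delta>0 .$$

### 2.2 Levels and Forests

**Definition 2.** A **level function** is a map $h:\Omega\to[0,\infty)$ such that $L_t(h):=\{h\ge t\}$ is compact for all $t>0$. Its **forest** is the set of all components of all these sets. Its **surplus** above $t\ge0$ is the measure
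$$S_t(h):=\int_t^\infty Q_{L_s(h)}\,ds .$$

We denote the set of level functions by $\mathcal L$. They are bounded and upper semicontinuous. The map $s\mapsto L_s(h)\in\mathcal K$ is left-continuous, so the integral is well defined. Any two members of a forest are nested or $\perp$-separated.

For $t>0$ the measure $S_t(h)$ is concentrated on $L_t(h)$. For $t\ge0$ and $\varepsilon,\delta>0$ we have
$$h(x)\ge t+\varepsilon\ \Longrightarrow\ S_t(h)(B(x,\delta))\ge\varepsilon\, v(\delta).\tag{2}$$

### 2.3 Additive Clustering

A **clustering** is a map $P\mapsto h_P$ from $\mathcal M$ to $\mathcal L$. We write $c(P)$ for the forest of $h_P$ and call its members clusters. The first axiom collects the additivity axioms of Thomann et al. (2015), with levels recorded.

**Axiom 1 (Additive Clustering).** For $P,P'\in\mathcal M$, $A\in\mathcal A$ and $\alpha\ge0$:

- **ScaleInvariance:** $h_{\alpha P}=\alpha h_P$.
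- **DisjointAdditivity:** if $\operatorname{supp}P\perp\operatorname{supp}P'$, then $h_{P+P'}=h_P+h_{P'}$.
- **BaseAdditivity:** if $\operatorname{supp}P\subset A$, then $h_{P+\alpha Q_A}=h_P+\alpha1_A$.

Taking $P=0$ gives $c(Q_A)=\{A\}$. Since finite sets are allowed as base sets, the axiom already prescribes an algorithm. Put $g_0:=0$, and for $P\neq0$ with finite support $K$ define recursively
$$\alpha:=\min_{x\in K}\frac{P(\{x\})}{Q_K(\{x\})},\qquad g_P:=\alpha1_K+g_{P-\alpha Q_K}.\tag{3}$$
Each step of this **peeling** removes a point from the support, so there are at most $|K|$ steps.

**Proposition 3.** *For every base and every finitely supported $P$ we have $S_0(g_P)=P$. Every additive clustering satisfies $h_P=g_P$.*

## 3 Continuous Clustering

### 3.1 Continuity and the Failure of Flatness

We compare level functions by the metric
$$\Delta(h,h'):=\inf\{\varepsilon>0: L_{t+\varepsilon}(h)\subset L_t(h')^\varepsilon\text{ and }L_{t+\varepsilon}(h')\subset L_t(h)^\varepsilon\text{ for all }t>0\}.$$
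This is the Hausdorff distance between the regions under the two graphs.

**Axiom 2 (Continuous Clustering).** If $P_n\to P$ weakly, then $\Delta(h_{P_n},h_P)\to0$.

The sequence need not be monotone or adapted. Flat bases cannot meet this demand.

**Proposition 4.** *Let $\Omega=\mathbb R^d$. Suppose that $\operatorname{supp}Q_A=A$ and that $Q_{A'}|_A$ is a multiple of $Q_A$, for all finite base sets $A\subset A'$. Then every distribution is a weak limit of normalized base measures, and no additive clustering is continuous.*

### 3.2 The Layer Decomposition

**Definition 5.** A base is **subflat** if for all compact $K\subset K'$
$$Q_{K'}|_K\le Q_K\qquad\text{and}\qquad\|Q_K\|\le\|Q_{K'}\|.$$
It is **admissible** if it is subflat and $K\mapsto Q_K$ is continuous.

The flat family $Q_K=\mu|_K$ satisfies both inequalities, the first with equality. Subflatness also allows new points to take over mass from old ones. Section 4 constructs admissible bases. The next theorem is the main technical result.

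**Theorem 6.** *Let the base be admissible.*

*(a) For every $P\in\mathcal M$ there is exactly one $h_P\in\mathcal L$ with*
$$P=\int_0^\infty Q_{\{h_P\ge t\}}\,dt .$$

*(b) For all $P,P'\in\mathcal M$ and $t>0$,*
$$\|(S_t(h_P)-S_t(h_{P'}))^+\|\le\|(P-P')^+\|.$$
*If $\|(P-P')^+\|<\varepsilon v(\delta)$, then $L_{t+\varepsilon}(h_P)\subset L_t(h_{P'})^\delta$. In particular, $P\le P'$ implies $h_P\le h_{P'}$.*

*(c) The map $P\mapsto h_P$ is continuous. If $\Omega$ is compact, it is a homeomorphism from $\mathcal M$ onto $(\mathcal L,\Delta)$.*

On a compact space, finite measures thus correspond one-to-one to non-negative upper semicontinuous functions.

### 3.3 Existence and Uniqueness

The last axiom is needed only for the converse in Theorem 7. It says that the clusters account for all the mass, and that adding mass raises the surplus by no more than the amount added.

**Axiom 3 (Balanced Clustering).** We have $S_0(h_P)=P$. For $P\le P'$ and $t>0$,
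$$S_t(h_P)\le S_t(h_{P'})\qquad\text{and}\qquad\|S_t(h_{P'})\|-\|S_t(h_P)\|\le\|P'\|-\|P\|.$$

**Theorem 7.** *A base admits an additive, continuous and balanced clustering of $\mathcal M$ if and only if it is admissible. In this case the map of Theorem 6 is the only additive and continuous clustering. For $\alpha>0$, and under the respective hypotheses of Axiom 1, its forests satisfy*
$$c(\alpha P)=c(P),\qquad c(P+P')=c(P)\cup c(P'),\qquad c(P+\alpha Q_A)=c(P)\cup\{A\}.\tag{4}$$

For the rest of this section the base is admissible and $h_P$ is this clustering.

A measure is **simple** if it has the form $\sum_{A\in F}\alpha_AQ_A$, where $\alpha_A>0$ and $F$ is a finite family of base sets, any two of which are nested or separated. By (4) and induction its forest is $F$. Collapsing the chains of $F$ gives the formula of Thomann et al. (2015) for simple measures.

### 3.4 Stability of the Forest

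Components at distance exactly $\tau$ can be merged by an arbitrarily small perturbation, as $\delta_0+\delta_\tau$ shows. This is the only way in which a cluster can be unstable.

**Definition 8.** Let $P\ne0$. A cluster $C$ is **strict** if for some $t>0$ it is a component of $L_t(h_P)$ with $\operatorname{dist}(C,L_t(h_P)\setminus C)>\tau$. The measure $P$ is **regular** if, for a dense set of $t>0$, no two components of $L_t(h_P)$ have distance exactly $\tau$. A compact set is **persistent** for $P$ if, for every sequence of simple measures $P_n\to P$, it is a Hausdorff limit of sets $C_n\in c(P_n)$.

Persistence involves only the forests of simple measures. It does not depend on levels or on the normalization of the $Q_A$.

**Theorem 9.** *Let $P\neq 0$.*

*(a) If $P_n\to P$ weakly and $C$ is a strict cluster of $P$, then there are $C_n\in c(P_n)$ with $C_n\to C$.*

*(b) Every persistent set is a limit of clusters of $P$. If $P$ is regular, the persistent sets are exactly the limits of strict clusters.*

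*(c) The family $(Q_K)$ remains an admissible base, with the same $h_P$, when $\tau$ is increased. For all but countably many of these values of $\tau$, the measure $P$ is regular.*

### 3.5 Clustering of Samples

Let $\hat P_n$ be the empirical measure of $n$ independent draws from a distribution $P$. Its clustering $\hat h_n:=h_{\hat P_n}$ is given by the peeling (3). No parameter is tuned to $n$.

**Corollary 10.**

*(a) For every distribution $P$, almost surely $\Delta(\hat h_n,h_P)\to0$ and every strict cluster of $P$ is a limit of clusters of $\hat P_n$.*

*(b) For every compact $C\subset\Omega$ we have $\sup_{P:\,P(C)=1}\mathbb E\,\Delta(\hat h_n,h_P)\to0$.*

*(c) Replacing fewer than $n\,\delta v(\delta)$ sample points by arbitrary points changes $\hat h_n$ by at most $\delta$ in the metric $\Delta$.*

The rate in (b) comes from compactness and is not explicit. Example 14 gives a base with a polynomial rate in every dimension. We do not know whether the base (1) has one.

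## 4 Examples

### 4.1 Admissible Bases

Admissible bases arise when a population of agents $z$, each with a utility function $u_z$, choose their favourite points of $K$.

**Proposition 11.** *Let $(Z,\nu)$ be a $\sigma$-finite measure space. Let $u_z(x)$ be measurable in $z\in Z$ and continuous in $x\in\Omega$, and put $m_K(z):=\max_Ku_z$. Assume that any two points of $\{u_z>0\}$ have distance less than $\tau$. Assume also, for each non-empty compact $K$, that*

- *$\nu(m_K>0)<\infty$ and $\nu(m_K=0)=0$;*
- *almost every $u_z$ has a unique maximizer $p_K(z)$ on $K$.*

*Let $Q_K$ be the image of $\nu|_{\{m_K>0\}}$ under $p_K$. Then $K\mapsto Q_K$ is additive over components, subflat and continuous.*

In applications it remains to check $v>0$, which also gives $\operatorname{supp}Q_K=K$. Let $\omega_k$ be the volume of the unit ball in $\mathbb R^k$, with $\omega_0=1$.

**Example 12 (Voronoi base).** On $\mathbb R^d$, for $r\le\tau/2$, the measures (1) form an admissible base with $v(\delta)\ge\omega_d\min(\delta/2,r)^d$.

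We write $h^r_P$ for the resulting clustering. By uniqueness it commutes with isometries. By Corollary 10, corrupting a small fraction $\varepsilon$ of the data changes it by $O(\varepsilon^{1/(d+1)})$. By (2) we have $h^r_P(x)\le P(B(x,2r))/(\omega_dr^d)$, so the middle of a long thin bridge disappears at a low level.

**Example 13 (Compact metric spaces).** Every compact metric space has an admissible base for every $\tau>0$. Take a dense sequence $(q_j)_{j\ge1}$. Let $z=(i,\xi_0,\xi_1,\dots)$ have independent entries, where $i\ge1$ has probability $2^{-i}$ and each $\xi_j$ is uniform on $[0,1]$. Apply Proposition 11 to
$$u_z(x):=\tfrac\tau2\xi_0-\operatorname{dist}(q_i,x)-\sum_{j\ge1}2^{-j}\xi_j\operatorname{dist}(q_j,x).$$

**Example 14 (Dyadic base).** Let $\Omega=(\{0,1\}^d)^{\mathbb N}$ be the space of binary expansions, and put $\pi(x):=\sum_{j\geq1}2^{-j}x_j$. Every distribution on $[0,1]^d$ lifts to $\Omega$. Fix $k_0$ with $2^{-k_0}<\tau$, let $k(x,y)$ be the length of the common prefix, and set
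$$\operatorname{dist}(x,y):=\max\{\|\pi x-\pi y\|_\infty,\ 2^{-\max(k_0,k(x,y))}\}.$$
Then $\tau$-connectedness in $\Omega$ agrees with $\tau$-connectedness in the cube.

A *$k$-cell* is a set of sequences with prescribed first $k$ digits. Let $Q_K$ give mass $2^{-dk_0}$ to each $k_0$-cell that meets $K$. Divide the mass of each such cell equally among its children that meet $K$, and continue in this way. This base is admissible, and for a constant $C=C(d,k_0)$,
$$\mathbb E\,\Delta(\hat h_n,h_P)\le C\,n^{-1/(3d+2)}\qquad\text{for all distributions $P$ and all $n$.}$$

### 4.2 Densities and Hausdorff Measures

We now compare the Voronoi clustering with the classical one. First let $P$ be Lebesgue measure on the ball of radius $R$ about $0$. The base measure of a ball of radius $\rho$ is Lebesgue measure on it plus $b(\rho):=((\rho+r)^d-\rho^d)/(d\rho^{d-1})$ times its surface measure. Hence
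$$h^r_P(x)=1-\exp\Big(-\int_{|x|}^R\frac{d\rho}{b(\rho)}\Big),\qquad|x|\le R,$$
since this function solves $h+b|\nabla h|=1$. So the uniform distribution on a ball has a single chain of clusters, although it is no longer a base measure.

In general the classical picture appears as $r\to0$. We normalize the Hausdorff measure $\mathcal H^s$ to equal Lebesgue measure on $s$-planes.

**Theorem 15.** *Let $P$ be a finite measure on $\mathbb R^d$.*

*(a) If $P$ has a continuous, compactly supported density $f$ with modulus of continuity $w$, then for all $R\ge r$,*
$$0\le f-h^r_P\le w(2R)+2^d\|f\|_\infty\, r/R .$$
*For $\tau=2r\to0$, the merge heights of $h^r_P$ converge uniformly to those of Hartigan's tree.*

*(b) Let $V$ be a linear subspace of dimension $s\in\{0,\dots,d\}$ and let $\theta\ge0$. Suppose that $r^{-s}P(x+r\,\cdot\,)\to\theta\,\mathcal H^s|_V$ vaguely as $r\to0$. Then for every $\varepsilon>0$,*
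$$\omega_{d-s}\,r^{d-s}\max_{|y-x|\le\varepsilon r}h^r_P(y)\longrightarrow\theta .$$

The merge height of two points is the supremum of the levels at which they share a cluster, or $0$ if there is none (Eldridge et al., 2015).

The hypothesis of (b) holds at atoms and at Lebesgue points of a density. By the existence of approximate tangent planes and differentiation of measures, it also holds at $P$-almost every point if $P$ is a sum of rectifiable measures of different dimensions (Ambrosio et al., 2000, Chapter 2). At small scales, points are therefore ranked first by dimension and then by density. This is the order used by Chen (2019), and it underlies the mixed-dimensional examples of Thomann et al. (2015). Here it comes from a single base, with no condition on how the parts intersect.

## 5 Proofs

We use the theorems of Prokhorov and Varadarajan, the bounded Lipschitz metric, and the weak density of finitely supported measures (Dudley, 2002, Chapter 11).

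### 5.1 Proofs for Section 2

**Proof of Proposition 3.** Suppose that $h\in\mathcal L$ vanishes outside $K\in\mathcal K$. Then $L_t(h+\alpha1_K)$ equals $K$ for $t\le\alpha$ and $L_{t-\alpha}(h)$ for $t>\alpha$. Hence
$$S_0(h+\alpha1_K)=S_0(h)+\alpha Q_K.\tag{5}$$
For an additive clustering and $\operatorname{supp}P\subset K$, split $P$ along the components of $K$ and apply both additivity axioms. This gives
$$h_{P+\alpha Q_K}=h_P+\alpha1_K.\tag{6}$$
Both claims now follow from (3) by induction on the size of the support, starting from $h_0=0$. ∎

### 5.2 Proofs for Section 3

**Proof of Proposition 4.** Define $w(x):=Q_A(\{x\})/Q_A(\{0\})>0$, where $A$ is a finite base set containing $0$ and $x$. The union of two such sets is another one, so by flatness $w(x)$ does not depend on $A$. Every finite base set $A$ lies in one that contains $0$. Thus $Q_A$ is proportional to $\sum_{x\in A}w(x)\delta_x$.

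It suffices to approximate $P=\sum_{i\le k}p_i\delta_{x_i}$. Choose a finite base set containing all $x_i$ and a point of norm at least $n$. Take $\varepsilon<\min(\tau,1/n)$ so small that the balls $B(x_i,\varepsilon)$ are disjoint. They are uncountable, so for some $M$ each contains infinitely many points with $1/M\le w\le M$. From the $i$-th ball add finitely many points of total weight between $Np_i$ and $Np_i+M$. For $N$ large enough, depending on $n$, we obtain base sets $A_n$ with $Q_{A_n}/\|Q_{A_n}\|\to P$.

Apply this to $P=\delta_0$. A continuous additive clustering would give $\Delta(\lambda_n1_{A_n},\lambda1_{\{0\}})\to0$ for some $\lambda_n,\lambda>0$. This forces $\lambda_n\to\lambda$ and $A_n\to\{0\}$. But $A_n$ contains a point of norm at least $n$. ∎

#### 5.2.1 Proof of Theorem 6

The first two lemmas use only subflatness.

**Lemma 16.** *Let $K,K'$ be compact. If a Borel set $H$ contains $K\setminus K'$ and is disjoint from $K'\setminus K$, then $Q_{K'}(H)\le Q_K(H)$.*

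**Proof.** Put $U:=K\cup K'$. Then $U\setminus H=K'\setminus H$ and $U\cap H\subset K$. Subflatness for $K'\subset U$, and then for $K\subset U$, gives
$$Q_{K'}(H)=\|Q_{K'}\|-Q_{K'}(U\setminus H)\le\|Q_U\|-Q_U(U\setminus H)=Q_U(U\cap H)\le Q_K(H).\qquad∎$$

**Lemma 17.** *Let $h,h'\in\mathcal L$ be such that $P:=S_0(h)$ and $P':=S_0(h')$ are finite. Then $\|(S_t(h)-S_t(h'))^+\|\le\|(P-P')^+\|$ for all $t>0$.*

**Proof.** Let $G$ be the positive set of a Hahn decomposition of $D:=S_t(h)-S_t(h')$. Put
$$W:=L_t(h)\cap L_t(h'),\qquad H:=(G\cap W)\cup(\{h>h'\}\setminus W).$$
On $\{h>h'\}\setminus W$ we have $h'<t$, so $S_t(h')$ vanishes there and $D\ge0$. On $\{h\le h'\}\setminus W$ we have $h<t$, so $D\le0$ there. Hence $D(H)=\|D^+\|$.

Now let $0<s\le t$. The set $\{h\ge s>h'\}$ is contained in $\{h>h'\}\setminus W$, and hence in $H$. The set $\{h'\ge s>h\}$ meets neither $W$ nor $\{h>h'\}$, so it is disjoint from $H$. Thus Lemma 16 applies to $L_s(h)$ and $L_s(h')$ with the same $H$ for all such $s$. Therefore
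$$D(H)=(P-P')(H)-\int_0^t\big(Q_{L_s(h)}(H)-Q_{L_s(h')}(H)\big)\,ds\le(P-P')(H)\le\|(P-P')^+\|.\qquad∎$$

In the next two lemmas the base is admissible.

**Lemma 18.** *For $h\in\mathcal L$, the map $t\mapsto L_t(h)$ is continuous outside a countable set. If $\Delta(h_n,h)\to0$, then $L_t(h_n)\to L_t(h)$ at every continuity point $t$, and $S_t(h_n)\to S_t(h)$ weakly for every $t>0$. If $\Omega$ is compact, the latter also holds for $t=0$.*

**Proof.** The map is left-continuous. If it is not right-continuous at $t$, then $\bigcup_{s>t}L_s(h)$ is not dense in $L_t(h)$. In that case $t=\sup_Uh$ for some $U$ in a fixed countable basis of the topology. This leaves only countably many $t$.

For $\Delta(h_n,h)<\varepsilon<t$ we have
$$L_t(h_n)\subset L_{t-\varepsilon}(h)^\varepsilon\qquad\text{and}\qquad L_{t+\varepsilon}(h)\subset L_t(h_n)^\varepsilon .$$
This gives convergence at continuity points. Since the base is continuous, $Q_{L_s(h_n)}\to Q_{L_s(h)}$ for almost every $s$.

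Fix $t>0$. For large $n$, the sets $L_s(h_n)$ with $s\ge t$ lie in the compact set $C:=L_{t/2}(h)^1$, and they are empty for $s>\max h+1$. Their base measures have mass at most $\|Q_C\|$, so dominated convergence applies. For compact $\Omega$ and $t=0$, take $C=\Omega$. ∎

**Lemma 19.** *Let $h_n\in\mathcal L$, and suppose that $P_n:=S_0(h_n)$ converges in $\mathcal M$ to $P$. Then a subsequence of $(h_n)$ converges to some $h\in\mathcal L$ with $S_0(h)=P$.*

**Proof.** The sequence $(P_n)$ is bounded and tight. By (2), all $h_n$ are bounded by $T:=\sup_n\|P_n\|/v(1)$. Given $q>0$, choose a compact $C$ with $\sup_nP_n(\Omega\setminus C)<qv(1)$. By (2), all the sets $L_q(h_n)$ lie in the compact set $C^1$.

The compact subsets of a compact set form a compact space. So along a diagonal subsequence, $L_q(h_n)\to K_q$ for every rational $q>0$. The sets $K_q$ decrease in $q$ and are empty for $q>T$. Define $h(x):=\sup\{q:x\in K_q\}$, with $\sup\emptyset=0$. Then $L_t(h)=\bigcap_{q<t}K_q$, so $h\in\mathcal L$.

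Given $\varepsilon>0$, take a rational $\eta\in(0,\varepsilon)$. For large $n$, the sets $L_q(h_n)$ and $K_q$ lie in each other's $\varepsilon$-neighbourhoods for all $q\in\{\eta,2\eta,\dots\}$, because only finitely many of these $q$ are at most $T$. Each interval $(t,t+\varepsilon)$ contains such a $q$. Hence
$$L_{t+\varepsilon}(h_n)\subset K_q^\varepsilon\subset L_t(h)^\varepsilon,\qquad L_{t+\varepsilon}(h)\subset K_q\subset L_t(h_n)^\varepsilon .$$
Thus $\Delta(h_n,h)\to0$.

It remains to show that no mass is lost at level zero. For compact $K$ and $C$, subflatness gives $Q_K(C)\le\|Q_{K\cap C}\|\le\|Q_C\|$. Therefore
$$\|P_n-S_t(h_n)\|\le P_n(\Omega\setminus C)+t\|Q_C\| .$$
By Lemma 18, every continuous $\varphi:\Omega\to[0,1]$ satisfies
$$|P(\varphi)-S_t(h)(\varphi)|\le\sup_nP_n(\Omega\setminus C)+t\|Q_C\| .$$
Let $t\downarrow0$ and then enlarge $C$. Monotone convergence and tightness give $S_0(h)=P$. ∎

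**Proof of Theorem 6.** For existence, approximate $P$ weakly by finitely supported measures. Then apply Proposition 3 and Lemma 19.

Next let $S_0(h)=P$ and $S_0(h')=P'$, and assume $\|(P-P')^+\|<\varepsilon v(\delta)$. If $x\in L_{t+\varepsilon}(h)$, then (2) and Lemma 17 give $S_t(h')(B(x,\delta))>0$. So $B(x,\delta)$ meets $L_t(h')$, that is,
$$L_{t+\varepsilon}(h)\subset L_t(h')^\delta .$$
If $P\le P'$, this holds for all $t,\varepsilon,\delta>0$. Since $L_t(h')$ is closed, it follows that $h\le h'$. Taking $P=P'$ proves uniqueness. Together with Lemma 17, this completes (a) and (b).

Let $P_n\to P$. By Lemma 19 and uniqueness, every subsequence of $(h_{P_n})$ has a further subsequence converging to $h_P$. This proves continuity. For compact $\Omega$, every $h\in\mathcal L$ satisfies $\|S_0(h)\|\le\|Q_\Omega\|\max h<\infty$. So $S_0$ is the inverse map, and it is continuous by Lemma 18. ∎

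#### 5.2.2 Proof of Theorem 7

*Sufficiency.* Let the base be admissible, and let $h_P$ be as in Theorem 6. Axioms 2 and 3 are contained in that theorem. By (2), $h_P$ vanishes outside $\operatorname{supp}P$.

A change of variables gives $S_0(\alpha h_P)=\alpha P$. If the supports of $P$ and $P'$ are separated, then $L_t(h_P+h_{P'})$ is the separated union of $L_t(h_P)$ and $L_t(h_{P'})$. Hence $S_0(h_P+h_{P'})=P+P'$. If $\operatorname{supp}P\subset A$, then (5) gives $S_0(h_P+\alpha1_A)=P+\alpha Q_A$. Uniqueness in Theorem 6 turns these three identities into Axiom 1. The same descriptions of the level sets give (4).

*Uniqueness.* By Proposition 3, two additive clusterings agree on the dense set of finitely supported measures. If both are continuous, they agree everywhere.

*Necessity.* Suppose that a clustering satisfies all three axioms. We first show that the base is continuous.

Let $K_n\to K\ne\emptyset$, and put $\lambda_n:=1/\max(1,\|Q_{K_n}\|)$. The measures $\lambda_nQ_{K_n}$ have mass at most one and are carried by a common compact set. So every subsequence has a further subsequence along which $\lambda_n\to\lambda$ and $\lambda_nQ_{K_n}\to P$. By (6) and Axiom 2,
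$$h_P=\lim_n\lambda_n1_{K_n}=\lambda1_K .$$
Axiom 3 now gives $P=\lambda Q_K$. If $\lambda=0$, then $\|\lambda_nQ_{K_n}\|=1$ for large $n$, which contradicts $P=0$. Hence $\lambda>0$ and $Q_{K_n}\to Q_K$.

Next let $K\subset K'$ be finite and non-empty, with counting measures $P\le P'$. For small $t>0$, Proposition 3 gives
$$S_t(h_P)=P-tQ_K,\qquad S_t(h_{P'})=P'-tQ_{K'} .$$
The two inequalities of Axiom 3 then yield $Q_{K'}|_K\le Q_K$ and $\|Q_K\|\le\|Q_{K'}\|$.

Finally let $\emptyset\ne K\subset K'$ be compact. Choose increasing finite sets $F_n\subset K'$ with $F_n\to K'$ and $F_n\cap K\to K$. The inequality for total masses passes to the limit. For the other inequality, put
$$U_\varepsilon:=\{x\in K':\operatorname{dist}(x,K)<\varepsilon\},\qquad\chi:=(1-\operatorname{dist}(\cdot,K)/\varepsilon)^+ .$$
For bounded continuous $\varphi\ge0$, the finite case gives $Q_{F_n}(\varphi\chi)\le Q_{F_n\cap U_\varepsilon}(\varphi)$. Since $U_\varepsilon$ is relatively open in $K'$, we have $F_n\cap U_\varepsilon\to\overline{U_\varepsilon}$. Therefore
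$$Q_{K'}(\varphi1_K)\le Q_{K'}(\varphi\chi)\le Q_{\overline{U_\varepsilon}}(\varphi).$$
As $\varepsilon\to0$ we have $\overline{U_\varepsilon}\to K$, and we obtain $Q_{K'}|_K\le Q_K$. ∎

#### 5.2.3 Proofs of Theorem 9 and Corollary 10

**Proof of Theorem 9.** *(a)* Let $C$ be a component of $K:=L_t(h_P)$ with $\operatorname{dist}(C,K\setminus C)>\tau$. By Lemma 18, left-continuity and a diagonal argument, there are $t_n>0$ with $K_n:=L_{t_n}(h_{P_n})\to K$.

The set $C$ is a finite union of $\tau/2$-connected sets, and finitely many steps shorter than $\tau$ join them. So $C$ is $\tau'$-connected for some $\tau'<\tau$. For large $n$, the number $\varepsilon:=d_H(K_n,K)$ satisfies
$$\tau'+2\varepsilon<\tau\qquad\text{and}\qquad\tau+2\varepsilon<\operatorname{dist}(C,K\setminus C).$$
Then $C_n:=K_n\cap C^\varepsilon$ has $d_H(C_n,C)\le\varepsilon$ and is $\tau$-connected. The rest of $K_n$ lies in $(K\setminus C)^\varepsilon$ and is therefore separated from $C_n$. So $C_n$ is a component of $K_n$.

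*(b)* Let $D\subset(0,\infty)$ be dense, and choose increasing finite sets $D_n\subset D$ with dense union. Round $h_P$ down to $D_n\cup\{0\}$ and call the result $h_n$. Then $P_n:=S_0(h_n)$ is simple, and its clusters are components of sets $L_t(h_P)$ with $t\in D$.

We have $L_t(h_n)\subset L_t(h_P)$, with convergence at every continuity point $t$. The function $t\mapsto\|Q_{L_t(h_P)}\|$ is integrable, so dominated convergence gives $P_n\to P$. Every persistent set is therefore a limit of clusters of $P$ at levels in $D$.

If $P$ is regular, choose $D$ so that all these clusters are strict. Conversely, strict clusters are persistent by (a). Limits of persistent sets are persistent by the triangle inequality.

*(c)* For $\tau_1\ge\tau$, the $\tau_1$-components of a compact set are unions of its $\tau$-components. So $(Q_K)$ is additive over them, while admissibility and the equation $S_0(h)=P$ are unchanged. For each rational $t$, only finitely many distances occur between the $\tau$-components of $L_t(h_P)$. If $\tau_1$ avoids all these distances, then $P$ is regular for $\tau_1$. ∎

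**Proof of Corollary 10.** Almost surely $\hat P_n\to P$ weakly, so (a) follows from Theorems 6 and 9.

The distributions on $C$ form a compact set in the bounded Lipschitz metric $\beta$. On this set $P\mapsto h_P$ is bounded and uniformly continuous. A partition of $C$ into $N$ Borel sets of diameter at most $\varepsilon$ gives $\mathbb E\,\beta(\hat P_n,P)\le2\varepsilon+\sqrt{N/n}$ for all these $P$. This proves (b).

Part (c) is Theorem 6(b) with $\varepsilon=\delta$. ∎

### 5.3 Proofs for Section 4

**Proof of Proposition 11.** For closed $F$, the set $\{p_K\in F\}$ agrees with $\{m_{K\cap F}=m_K\}$ up to a null set, where $m_\emptyset:=-\infty$. So $Q_K$ is well defined. If $m_K(z)>0$, then $\{u_z>0\}$ meets exactly one component of $K$. This gives additivity.

Let $K\subset K'$. Then $m_K\le m_{K'}$, which gives $\|Q_K\|\le\|Q_{K'}\|$. If $p_{K'}(z)\in K$, then $p_K(z)=p_{K'}(z)$ and $m_K(z)=m_{K'}(z)$. This gives $Q_{K'}|_K\le Q_K$.

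If $K_n\to K$, then $m_{K_n}\to m_K$ pointwise. Moreover $p_{K_n}\to p_K$ almost everywhere, because every limit point of maximizers is a maximizer. The set $C:=K\cup\bigcup_nK_n$ is compact, and $\nu(m_K=0)=0$. Dominated convergence on $\{m_C>0\}$ yields $Q_{K_n}\to Q_K$. ∎

**Proof of Example 12.** Let $\nu$ be Lebesgue measure and $u_z(x):=r-|z-x|$. Almost every $z$ has a unique nearest point in $K$, and $\{\operatorname{dist}(\cdot,K)=r\}$ is a null set (Chazal et al., 2007, Section I and Theorem II.3). So Proposition 11 applies. If $x\in K$ and $|z-x|<\min(\delta/2,r)$, then $m_K(z)>0$ and $|p_K(z)-x|\le2|z-x|<\delta$. This gives the bound on $v$. ∎

**Proof of Example 13.** The set $\{u_z>0\}$ lies in $B(q_i,\tau/2)$. The variable $\xi_0$ ensures that $\nu(m_K=0)=0$.

As a function of $\xi_j$ with $j\ge1$, the maximum $m_K$ is convex, and every maximizer $x$ supplies the subgradient $-2^{-j}\operatorname{dist}(q_j,x)$. Convex functions are differentiable almost everywhere. So almost surely all maximizers have the same distance to each $q_j$, and hence they coincide.

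Given $\delta$, put $\eta:=\min(\delta,\tau)/8$. Choose $N$ such that the balls $B(q_i,\eta)$ with $i\le N$ cover $\Omega$. The event
$$\xi_0>\tfrac12,\qquad\operatorname{diam}(\Omega)\sum_{j\ge1}2^{-j}\xi_j<\eta$$
has some probability $\gamma>0$. On this event, any $x\in K\cap B(q_i,\eta)$ satisfies $u_z(x)>\frac\tau2\xi_0-2\eta>0$. This forces $p_K(z)\in B(q_i,2\eta)\subset B(x,\delta)$. Thus $v(\delta)\ge2^{-N}\gamma$. ∎

**Proof of Example 14.** Let $k\ge k_0$. A $k$-cell has diameter at most $2^{-k}<\tau$, and it has $Q_K$-mass at least $2^{-dk}$ if it meets $K$. This gives additivity over components and $v>0$. The masses of the $k$-cells depend only on which $k$-cells meet $K$, which gives continuity. Enlarging $K$ cannot lower the total mass, and it cannot raise the mass of a cell that already meets $K$. This gives subflatness.

For the same reasons, the base induces a subflat family on the finite set of $k$-cells. For this family, the function $\bar h_P(I):=\max_Ih_P$ satisfies $S_0(\bar h_P)=(P(I))_I$. If $\bar h_P(I)>t>\bar h_{P'}(I)$, then $S_t(\bar h_P)$ gives $I$ mass at least $2^{-dk}(\bar h_P(I)-t)$, while $S_t(\bar h_{P'})$ gives it none. Lemma 17 therefore yields
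$$|\bar h_P-\bar h_{P'}|\le2^{dk}\sum_I|P(I)-P'(I)|.$$
Also $\Delta(h_P,h_{P'})\le2^{-k}+\|\bar h_P-\bar h_{P'}\|_\infty$. Since $\mathbb E\sum_I|\hat P_n(I)-P(I)|\le\sqrt{2^{dk}/n}$, we obtain
$$\mathbb E\,\Delta(\hat h_n,h_P)\le2^{-k}+2^{3dk/2}n^{-1/2}.$$
Take the least $k\ge k_0$ with $2^k\ge n^{1/(3d+2)}$. ∎

For Theorem 15 we need a lower bound. Write $D_\rho:=\{y\in V:|y|\le\rho\}$.

**Lemma 20.** *If $R\ge1$ and $P\ge\theta\,\mathcal H^s|_{D_{2R}}$, then $h^1_P\ge\theta/\big(\omega_{d-s}(1+2^s/R)\big)$ on $D_R$.*

**Proof.** Put $g(y):=1_V(y)\min\{1,(2-|y|/R)^+\}$, so that $L_t(g)=D_{R(2-t)}$ for $0<t\le1$. We claim that
$$S_0(g)\le\omega_{d-s}(1+2^s/R)\,\mathcal H^s|_{D_{2R}} .$$
For $s=0$ this is clear, since $S_0(g)=\omega_d\delta_0$.

Let $s\ge1$ and $\rho\ge1$. The measure $Q_{D_\rho}$ is the sum of $\omega_{d-s}\mathcal H^s|_{D_\rho}$ and a uniform measure on the boundary sphere of $D_\rho$ in $V$. The latter has mass at most $\omega_{d-s}\mathcal H^s(D_{\rho+1}\setminus D_\rho)$, so its $\mathcal H^{s-1}$-density is at most $2^{s-1}\omega_{d-s}$. Integration over $t$ in polar coordinates proves the claim. The lemma follows from Theorem 6(b) and scale invariance. ∎

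**Proof of Theorem 15.** Put $P_r:=r^{-s}P(x+r\,\cdot\,)$. A change of variables in (1), together with uniqueness, gives
$$g_r(y):=h^1_{P_r}(y)=r^{d-s}\,h^r_P(x+ry).\tag{7}$$

*(a)* The measure $Q_K$ dominates Lebesgue measure on $K$. So $S_0(f)$ is a finite measure that dominates $P$, and Theorem 6(b) gives $h^r_P\le f$. Lemma 20 with $s=d$ and (7) give
$$h^r_P(x)\ge\frac{(f(x)-w(2R))^+}{1+2^dr/R},$$
which implies the stated bound. Taking $R=\sqrt r$ shows that $e_r:=\|f-h^r_P\|_\infty\to0$.

For $t>e_r$, a connected subset of $\{f\ge t\}$ is a $\tau$-connected subset of $\{h^r_P\ge t-e_r\}$. Conversely, the polygon through a $\tau$-chain in $\{h^r_P\ge t\}$ lies in $\{f\ge t-w(2r)\}$. So the merge heights differ by at most $\max(e_r,w(2r))$.

*(b)* We use the base of radius $1$ and put $\lambda:=\theta/\omega_{d-s}$. We claim that for $0<t<\lambda$ and $R,\eta>0$, all small $r$ satisfy
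$$L_t(g_r)\cap B(0,R)\subset V^\eta\qquad\text{and}\qquad D_R\subset L_t(g_r)^\eta.\tag{8}$$
If the first inclusion fails, then by (2) the compact set $\{z:|z|\le R+\eta,\ \operatorname{dist}(z,V)\ge\eta/2\}$ has $P_r$-mass at least $tv(\eta/2)$. But this mass tends to zero.

For the second inclusion, we may enlarge $R\ge1$ until $\lambda/(1+2^s/R)>t$. The restrictions $P'_r$ of $P_r$ to $B(0,2R)$ converge weakly to $\theta\mathcal H^s|_{D_{2R}}$. By Lemma 20 and Theorem 6(c), we have $D_R\subset L_t(h^1_{P'_r})^\eta$ for small $r$. Since $h^1_{P'_r}\le g_r$, this proves (8). Taking $\eta=\varepsilon$ shows that
$$\liminf_{r\to0}\max_{|y|\le\varepsilon}g_r(y)\ge\lambda .$$

By (8), for $0<t<\lambda$ and every $z$, the points of $L_t(g_r)$ nearest to $z$ converge to the orthogonal projection $p_V(z)$. Let $\varphi\ge0$ be continuous with compact support. Fatou's lemma, applied in $z$ and in $t$, gives
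$$\liminf_{r\to0}\int_0^\lambda Q_{L_t(g_r)}(\varphi)\,dt\ \ge\ \lambda\int_{\operatorname{dist}(z,V)<1}\varphi(p_V(z))\,dz=\theta\int_V\varphi\,d\mathcal H^s=\lim_{r\to0}P_r(\varphi).$$
This also holds trivially if $\lambda=0$. Since $P_r=S_0(g_r)$, it follows that $S_\lambda(g_r)(\varphi)\to0$. Choose $\varphi\ge1$ on $B(0,\varepsilon+1)$. Then (2) gives
$$\limsup_{r\to0}\max_{|y|\le\varepsilon}g_r(y)\le\lambda .$$
By (7), the two bounds prove the assertion. ∎
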